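\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\mbr}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\cl}{{\mathcal L}}
\newcommand{\ce}{{\mathcal E}}
\newcommand{\cg}{{\mathcal G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Sharp Hypercontractivity for Spherical Slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that means over affine slices of a high dimensional sphere satisfy Nelson's Gaussian inequality exactly, before any limit is taken. For $1<p<q<\infty$ there is $c>0$ such that, for slices of the unit sphere in $\mbr^N$ of codimension $1\le m\le cN$ at distance $t$ from the origin, the slice mean is a contraction from $L^p$ to $L^q$ if and only if $t^2\le (p-1)/(q-1)$. In that range only constants are extremal. For fixed $t$ strictly below the threshold we deduce a limit theorem, in $L^q$ over the slices, for functions of all $N$ variables. For fixed $t$ above it and $m=o(N)$ we find the exponential growth rate of the norm.
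\end{abstract}

\maketitle

\section{Introduction}

Peterson and Sengupta \cite{PS1,PS2} proved, under a nondegeneracy condition, that the mean of a function over the slice of $S^{N-1}(\sqrt N)$ by a fixed affine subspace tends to a Gaussian mean. Their functions depend on a fixed number of coordinates and belong to a Gaussian $L^p$ space with $p>1$. In this paper the function may depend on all $N$ coordinates, the codimension may be a small multiple of $N$, and the mean is studied as a function of the slice. The main result, Theorem \ref{T:main}, is that the sharp $L^p$ inequality for Gaussian means, Nelson's hypercontractivity, holds for the slices themselves in every sufficiently high dimension, with the same exponents and with constant $1$.

\subsection{Notation, Definitions, and Background}
We rescale the sphere to the unit sphere $S\subset\mbr^N$, and write $\sigma$ for the uniform probability measure on any sphere. Let
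$$1\le m\le N-2,\qquad n=N-m,\qquad 0\le t<1,\qquad s=\sqrt{1-t^2}.$$
An affine subspace of codimension $m$ at distance $t$ from the origin has the form $tx+E^\perp$, where $E$ is an $m$-dimensional subspace and $x\in E$ is a unit vector. The space $\Xi$ of such pairs $\xi=(x,E)$ carries a rotation invariant probability measure $\nu$. The \emph{slice mean} of a function $f$ on $S$ is
\begin{equation}
Rf(\xi)=\int_{S\cap E^\perp}f(tx+s\theta)\,d\sigma(\theta).
\end{equation}
Norms are taken with respect to $\sigma$ and $\nu$. The point $y=tx+s\theta$ is uniformly distributed on $S$, and the adjoint $R^*$ averages over the slices through $y$. Throughout, $1<p<q<\infty$, their conjugate exponents are $p'$ and $q'$, and
\begin{equation}
\tau=\sqrt{\frac{p-1}{q-1}}.
\end{equation}

Suppose that $f(y)=\phi(\sqrt N y_{(k)})$, where $y_{(k)}=(y_1,\dots,y_k)$ and $\phi$ is bounded and continuous. For fixed $m$ and large $N$, the value of $Rf$ on most slices is close to the value at $\sqrt N x_{(k)}$ of the Gaussian mean
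$$a\mapsto\int_{\mbr^k}\phi(ta+sz)\,d\mu(z),$$
where $\mu$ is standard Gaussian measure. Nelson's theorem \cite{Nel} says that this Gaussian operator is a contraction from $L^p(\mu)$ to $L^q(\mu)$ exactly when $t\le\tau$.

Let $Z_d$ be a coordinate of a uniform point of $S^{d-1}$. Its density is
$$\rho_d(z)=\rho_d(0)(1-z^2)^{(d-3)/2},$$
where $\rho_d(0)$ increases with $d$ and is comparable to $\sqrt d$. Also $\Prob(|Z_d|>\eta)\le2e^{-d\eta^2/2}$. Write $f=\sum_kf_k$ for the expansion in spherical harmonics. We need three operators on $S$. The first is the mean $M_uf(x)$ of $f$ over $\{y:x\cdot y=u\}$. By the Funk--Hecke and Laplace formulas it multiplies $f_k$ by
\begin{equation}\label{E:laplace}
G_k(u)=\E\bigl(u+i\sqrt{1-u^2}\,Z_{N-1}\bigr)^k.
\end{equation}
For $m=1$ we have $R=M_t$, and in general $M_tf(x)$ is the average of $Rf(x,E)$ over $E$. The second is the harmonic extension of $f$, evaluated at the center of the slice:
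\begin{equation}\label{E:poisson}
P_tf(x)=\int_S\frac{1-t^2}{|y-tx|^N}f(y)\,d\sigma(y)=\sum_kt^kf_k(x).
\end{equation}
The third is $T=R^*R$. Two independent uniform points of a slice have inner product distributed as $U=t^2+s^2Z_n$. Hence $T=\E M_U$, and $T$ multiplies $f_k$ by $\lambda_k=\E G_k(U)$.

We identify the bivector $a\wedge b$ with the skew map $y\mapsto(a\cdot y)b-(b\cdot y)a$, and use the inner product
$$\la a\wedge b,c\wedge d\ra=(a\cdot c)(b\cdot d)-(a\cdot d)(b\cdot c).$$
For a smooth function $F$ on a space on which $SO(N)$ acts, $\cl F$ is the bivector such that $\la\cl F,A\ra$ is the derivative of $F$ along the rotations generated by $A$. On $S$ we have $\cl F=y\wedge\nabla F$, with $\nabla$ the spherical gradient. Both $R$ and $R^*$ commute with $\cl$. The least nonzero eigenvalue of the Casimir operator $\cl^*\cl$ on $SO(N)$ is $N-1$. Finally, integration by parts on $S^{d-1}$ reads
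\begin{equation}\label{E:parts}
\int\nabla F\,d\sigma=(d-1)\int F(y)\,y\,d\sigma(y).
\end{equation}

\subsection{Related literature}
The Gaussian Radon transform on Banach spaces was developed by Holmes and Sengupta \cite{HS}. It was obtained as a limit of slice means in \cite{Sen,PS1,PS2}, and Alam \cite{Alam} treated degenerate Gaussian limits. These limit theorems concern functions of finitely many variables.

On the sphere, sharp hypercontractivity is known for the heat semigroup (Mueller and Weissler \cite{MW}) and for $P_t$ (Beckner \cite{Bec92}). Frank and Ivanisvili \cite{FI} showed that for $e^{-t\sqrt{-\Delta}}$ the necessary condition coming from linear functions can fail to be sufficient in high dimension. Slice means do not form a semigroup and their kernels are singular, so the arguments for semigroups do not apply to them directly.

That spherical means improve integrability goes back to Strichartz \cite{Str}. For central slices, $t=0$, there is a sharp inequality, Theorem \ref{T:BSG} below, and Klartag and Regev \cite{KR} proved a sampling theorem by hypercontractive methods. For non-central slices, Guruswami and Li \cite{GL} proved $\norm{M_t-P_t}_{2\to2}=O(1/N)$ and deduced a reverse hypercontractive inequality with an additive error. The closest result known to us is Polyanskiy's \cite{Pol} on the discrete cube. It gives a dimension-free $L^p\to L^2$ bound for means over Hamming spheres, with a constant that must exceed $1$, and exponential growth beyond the threshold. We know of no earlier determination of the range in which non-central slice means are contractions.

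Several ideas in the proof have earlier sources. We differentiate norms along a semigroup as Gross does \cite{Gro}. A nonlinear logarithmic Sobolev inequality gives a gain for small sets, as in the work of Polyanskiy and Samorodnitsky \cite{PSam} on the cube. The link between hypercontractivity and maximal correlation is due to Ahlswede and G\'acs \cite{AG}. Testing the second variation at an extremizer with coordinate functions is a device used by Frank and Lieb \cite{FL}.

\section{Hypercontractivity}

We first state the known inequalities that will be used. We then give the main theorem and its proof, followed by the lemmas on which the proof rests.

\subsection{Previous Results}
The first is the functional form \cite[(3.19)]{Rub} of an inequality of Busemann and Straus \cite{BS} and Grinberg \cite{Gri}.

\begin{theorem}\label{T:BSG}
Let $F\ge0$ be a Borel function on $S^{d-1}$ and let $H$ be a uniformly distributed $n$-dimensional subspace of $\mbr^d$, $1\le n\le d$. Then
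$$\Bigl[\E\Bigl(\int_{S^{d-1}\cap H}F\,d\sigma\Bigr)^d\Bigr]^{1/d}\le\norm F_{d/n}.$$
\end{theorem}

Apply this in $x^\perp$ to $F(\theta)=f(tx+s\theta)$ and integrate over $x$. For $f\ge0$ and $(N-1)/n\le\kappa\le q\le N-1$ we get
\begin{equation}\label{E:reduce}
\norm{Rf}_q\le\norm{M_t(f^\kappa)}_{q/\kappa}^{1/\kappa}.
\end{equation}

Next, let $\ce(F,G)=\sum_kk\la F_k,G_k\ra$ be the Dirichlet form of the symmetric Markov semigroup $u\mapsto P_{e^{-u}}$.

\begin{theorem}\label{T:beckner}
Let $N\ge3$. Then $\norm{P_tf}_q\le\norm f_p$ for $0\le t\le\tau$ \textup{\cite{Bec92}}. Moreover \textup{\cite{Esc,Bec93}}, for smooth $F$,
\begin{equation}\label{E:trace}
\norm F_{2(N-1)/(N-2)}^2\le\norm F_2^2+\frac2{N-2}\,\ce(F,F).
\end{equation}
\end{theorem}

We will also use the Stroock--Varopoulos inequality (see \cite{Gro}): for smooth $F>0$ and $r>1$,
\begin{equation}\label{E:SV}
\ce(F^{r-1},F)\ge\frac{4(r-1)}{r^2}\,\ce(F^{r/2},F^{r/2}).
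\end{equation}
The last result, due to Baernstein and Taylor \cite{BT}, is needed only in Section \ref{s:limits}.

\begin{theorem}\label{T:BT}
Let $x,y$ be independent uniform points of $S$. Among Borel sets $A,B$ of given measures, $\Prob(y\in A,\ x\in B,\ x\cdot y\ge t)$ is largest for concentric caps.
\end{theorem}

\subsection{The Main Result}

\begin{theorem}\label{T:main}
Let $1<p<q<\infty$. There is $c=c(p,q)>0$ with the following property. If $1\le m\le cN$ and $0\le t<1$, then
\begin{equation}\label{E:main}
\norm{Rf}_{L^q(\nu)}\le\norm f_{L^p(\sigma)}\qquad\text{for all }f\in L^p(\sigma)
\end{equation}
if and only if $t^2\le(p-1)/(q-1)$. In that case equality holds only for constant $f$.
\end{theorem}

The hypothesis forces $N\ge1/c$. The proof is by contradiction and does not give a numerical value for $c$. Call a sequence of triples $(N,m,t)$ \emph{admissible} if $m/N\to0$ and $0\le t\le\tau$. In the rest of this section, limits and the symbol $o(\cdot)$ refer to an admissible sequence, and $C,c$ denote positive constants depending only on $p,q$ unless otherwise indicated.

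\begin{proof}
If $f=1+\epsilon y_1$ then $Rf=1+\epsilon tx_1$. Expanding \eqref{E:main} to second order in $\epsilon$ gives $(q-1)t^2\le p-1$.

If the remaining assertions failed for every $c$, they would fail at every term of some admissible sequence. By Lemma \ref{L:tail}, $R:L^p\to L^q$ is compact for large $N$, so its norm is attained. If $f$ is any extremizer then so is $|f|$, and Lemma \ref{L:rigid} shows that $|f|$ is constant for large $N$. Thus the norm is $1$. Moreover $|Rf|$ must equal the same constant, so $\norm{Rf}_2=\norm f_2$. Since $\lambda_k<1$ for $k\ge1$ by Lemma \ref{L:basic}(c), $f$ is constant. This is a contradiction.
\end{proof}

We note two consequences. First fix $0<t<1$ and take $p=1+t$, $q=1+1/t$. For all $N\ge N_0(t)$, a uniform pair of unit vectors with $x\cdot y=t$ satisfies
$$\Prob(y\in A,\ x\in B)\le\bigl(\sigma(A)\sigma(B)\bigr)^{1/(1+t)}$$
for all Borel sets $A,B$, however small. Second, there is an explicit range of codimensions below the threshold. If $1<\kappa<p$ and $t^2\le(p-\kappa)/(q-\kappa)$, then \eqref{E:main} holds for all $m\le(1-1/\kappa)N$ once $N\ge N_0(p,q,\kappa)$. This follows from \eqref{E:reduce} and the theorem for $M_t$ with exponents $p/\kappa$ and $q/\kappa$.

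\subsection{Bounds on the Exponential Scale}

\begin{lemma}\label{L:basic}
Let $K\ge1$ be an integer and let $0<t_1<1$.
\begin{itemize}
\item[(a)] If $N\ge2K+4$, then $|G_k^{(K)}(u)|\le C(K,t_1)$ for all $k$ and $|u|\le t_1$.
\item[(b)] If $N$ is large in terms of $K$ and $t_1$, then for $0\le t\le t_1$ and $0\le f,g\le1$,
$$\la M_tf,g\ra\le C(K,t_1)\,N\Bigl(\int_t^{t+1/N}\la M_uf,g\ra\,du\Bigr)^{K/(K+1)}.$$
\item[(c)] For fixed $N,m,t$ with $n\ge6$, we have $\lambda_k<1$ for $k\ge1$ and $\lambda_k=O(k^{-2})$.
\item[(d)] Along an admissible sequence, $\norm{Tf}_\infty\le e^{CN}\norm f_2$ for large $N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\zeta=u+i\sqrt{1-u^2}Z_{N-1}$. For $k\ge K$,
\begin{equation}\label{E:zeta}
k^K|\zeta|^{k-K}\le C(K)(1-|\zeta|^2)^{-K}=C(K)(1-u^2)^{-K}(1-Z_{N-1}^2)^{-K}.
\end{equation}
Also $\E(1-Z_{N-1}^2)^{-K}=\rho_{N-1}(0)/\rho_{N-1-2K}(0)\le C(K)$. Differentiating \eqref{E:laplace} gives (a), the case $k<K$ being immediate.

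For (b), let $h(u)=\la M_uf,g\ra\in[0,1]$ and $J=\int_t^{t+1/N}h$. Since $\sum_k|\la f_k,g_k\ra|\le1$, part (a), with $(1+t_1)/2$ for $t_1$, bounds $h^{(K)}$ on $[t,t+1/N]$. A polynomial of degree less than $K$ is bounded on an interval by $C(K)$ times its mean absolute value there. Applying this to the Taylor polynomial of $h$ on $[t,t+\delta]$ gives
$$h(t)\le C(K,t_1)(J/\delta+\delta^K),\qquad0<\delta\le1/N.$$
Take $\delta=J^{1/(K+1)}/N$, or let $\delta\to0$ if $J=0$.

If $u=t^2+s^2z$ with $|z|<1$, then
\begin{equation}\label{E:uz}
1-u^2\ge s^4(1-z^2).
\end{equation}
By \eqref{E:zeta}, $|G_k(u)|\le C(N)k^{-2}(1-u^2)^{-2}$. By \eqref{E:uz}, $\E(1-U^2)^{-2}<\infty$. Together with $|\zeta|<1$ almost surely, this proves (c).

The kernel of $T$ at $y\cdot y'=u=t^2+s^2z$ is $\rho_n(z)/(s^2\rho_N(u))$. By \eqref{E:uz} this is at most $s^{-2N}(1-z^2)^{-m/2}$. The squared $L^2(\sigma)$ norm of the kernel is its expectation at $u=U$, which is at most $s^{-2N}\rho_n(0)/\rho_{n-m}(0)$. This proves (d).
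\end{proof}

The next lemma gives \eqref{E:main} up to a factor $e^{o(N)}$, with a gain for large values of $f$. Put
$$\ell(L)=\frac{L^2}{N+L}\ge\frac12\min\Bigl(L,\frac{L^2}N\Bigr),\qquad L\ge0.$$

\begin{lemma}\label{L:tail}
Along an admissible sequence,
\begin{equation}\label{E:tail}
\norm{R(f1_{\{|f|^p>e^J\}})}_q\le e^{o(N)-c\ell(J)},
\end{equation}
uniformly for $\norm f_p\le1$ and integers $J\ge0$. In particular $\norm R_{p\to q}=e^{o(N)}$, and $R:L^p\to L^q$ is compact for large $N$.
\end{lemma}

\begin{proof}
Let $\sigma(A)=e^{-L}$. We first show that
\begin{equation}\label{E:gain}
\norm{P_t1_A}_q\le Ce^{-L/p-c_0\ell(L)},\qquad c_0=c_0(p,q)>0.
\end{equation}
Since $P_t=P_{t/\tau}P_\tau$, we may take $t=\tau$. Let $W>0$ be smooth with $\norm W_2=1$, and let $H=\int W^2\log W^2\,d\sigma$. By Jensen's inequality the left side of \eqref{E:trace} for $W$ is at least $e^{H/(N-1)}$. Hence, for $N\ge4$,
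\begin{equation}\label{E:lsi}
2\ce(W,W)\ge(N-2)\bigl(e^{H/(N-1)}-1\bigr)\ge H+\frac{H^2}{4N}-1.
\end{equation}
For $0<u\le u_*=\log(1/\tau)$ put $F=P_{e^{-u}}1_A$ and $r=1+(p-1)e^{2u}$, and let
$$\Psi(u)=\log\frac{\norm F_r}{\norm F_1},\qquad W=\frac{F^{r/2}}{\norm{F^{r/2}}_2}.$$
Jensen's inequality gives $e^{-\Psi}=\int W^{2/r}d\sigma\ge e^{-(r-1)H/r}$, so $H\ge\Psi\ge0$. By \eqref{E:SV} and \eqref{E:lsi},
$$\Psi'=\frac{2(r-1)}{r^2}H-\frac{\ce(F^{r-1},F)}{\norm F_r^r}
\le\frac{2(r-1)}{r^2}\bigl(H-2\ce(W,W)\bigr)\le1-\frac{c\Psi^2}N.$$
The initial value is $\Psi_0=L/p'$, and $u+\Psi_0/(1+cu\Psi_0/N)$ is a supersolution. Thus $\Psi(u_*)\le C+L/p'-c_0\ell(L)$, which is \eqref{E:gain}.

Now we pass to slices. By \eqref{E:poisson},
$$\la P_tf,g\ra=\int_{-1}^1\la M_uf,g\ra\,\frac{s^2\rho_N(u)}{(1-u^2+(u-t)^2)^{N/2}}\,du,$$
and the weight is at least $c$ on $[t,t+1/N]$. Put $a=\norm{M_t1_A}_q$ and $b=\norm{P_t1_A}_q\le1$. Lemma \ref{L:basic}(b) with $g=(M_t1_A)^{q-1}$, and H\"older's inequality, give
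$$a^q\le C(K)N(ba^{q-1})^{K/(K+1)},\qquad\text{so}\qquad a\le C(K)Nb^{K/(K+q)}.$$
By \eqref{E:reduce}, $\norm{R1_A}_q\le a^{n/(N-1)}$. So for each $\eta>0$ we have $\norm{R1_A}_q\le C(\eta)Nb^{1-\eta}$ for large $N$. Insert \eqref{E:gain} and use $\eta L\le\eta N+2\eta\ell(L)$. As $\eta$ is arbitrary,
$$\norm{R1_A}_q\le e^{o(N)-L/p-c_0\ell(L)/2},$$
uniformly in $A$. By monotonicity this also holds when $\sigma(A)\le e^{-L}$.

The set $\{e^j<|f|^p\le e^{j+1}\}$ has measure at most $e^{-j}$. Hence the left side of \eqref{E:tail} is at most $e^{o(N)}\sum_{j\ge J}e^{-c_0\ell(j)/2}$. Since $\sum_{j\ge0}e^{-c_0\ell(j)/4}=O(N)$, we get \eqref{E:tail}. The case $J=0$ bounds the norm.

For fixed large $N$, the right side of \eqref{E:tail} tends to $0$ as $J\to\infty$. By Lemma \ref{L:basic}(c), $R$ is compact on $L^2$, so it maps bounded subsets of $L^\infty$ to relatively compact subsets of $L^q$. Compactness from $L^p$ to $L^q$ follows.
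\end{proof}

\subsection{The Size of an Extremizer}
At each term of an admissible sequence with $N$ large, choose any $f\ge0$ such that
$$\norm f_p=1,\qquad\norm{Rf}_q=\Lambda:=\norm R_{p\to q}.$$
We know that $1\le\Lambda\le e^{o(N)}$. The Euler--Lagrange equation is
\begin{equation}\label{E:EL}
\Lambda^qf^{p-1}=R^*\bigl((Rf)^{q-1}\bigr).
\end{equation}

\begin{lemma}\label{L:flat}
For large $N$ the function $f$ is smooth and positive, and $\sup|\log f|=o(N)$.
\end{lemma}

\begin{proof}
\emph{The upper bound.} For $p\le r<\infty$ let $\omega(r)=\limsup N^{-1}\log\norm f_r\in[0,\infty]$. Pair \eqref{E:EL} with $f1_{\{f^p>e^J\}}$. H\"older's inequality and \eqref{E:tail} give
$$\int_{\{f^p>e^J\}}f^p\,d\sigma\le e^{o(N)-c\ell(J)}.$$
If $0<h\le c/4$, then $hJ-c\ell(J)/2\le h^2N/c$ for all $J$. Summing over level sets, we obtain
\begin{equation}\label{E:quadratic}
\omega(p+h)\le h^2/c\qquad(0<h\le c/4).
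\end{equation}

Admissibility depends on $p,q$ only through $\tau$. So Lemma \ref{L:tail} gives $\norm R_{a\to b}=e^{o(N)}$ for each fixed pair $1<a<b<\infty$ with $(a-1)/(b-1)=\tau^2$. The pair $(b',a')$ has the same ratio, so also $\norm{R^*}_{a\to b}=e^{o(N)}$. For $h>0$ and $h_1=h/\tau^2$, two such pairs are
$$(p+h,\ q+h_1)\qquad\text{and}\qquad\Bigl(\frac{q+h_1}{q-1},\ \frac{p+h_1}{p-1}\Bigr).$$
Therefore \eqref{E:EL} implies
$$\norm f_{p+h_1}^{p-1}\le e^{o(N)}\norm{Rf}_{q+h_1}^{q-1}\le e^{o(N)}\norm f_{p+h}^{q-1}.$$
Thus $\omega(p+h/\tau^2)\le\tau^{-2}\omega(p+h)$. Iterating, $\omega(p+h)\le\tau^{-2k}\omega(p+\tau^{2k}h)$, and the right side tends to $0$ as $k\to\infty$ by \eqref{E:quadratic}. So $\omega$ vanishes identically.

For $r\ge q$, \eqref{E:EL} and Jensen's inequality give $f^{p-1}\le(Tf^r)^{(q-1)/r}$. By Lemma \ref{L:basic}(d), $\norm f_\infty^{\tau^2}\le e^{CN/r}\norm f_{2r}$. Since $r$ is arbitrary,
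\begin{equation}\label{E:upper}
\norm f_\infty\le e^{o(N)},\qquad\text{and hence}\qquad\int f\,d\sigma\ge\norm f_\infty^{1-p}\ge e^{-o(N)}.
\end{equation}

\emph{The lower bound.} For each fixed $k\ge0$ we claim that
\begin{equation}\label{E:iterate}
f\ge e^{-o(N)}(T^kf)^{r_k},\qquad r_k=q'\tau^{-2k}.
\end{equation}
For $k=0$ this follows from \eqref{E:upper}. Assume it for $k$ and insert it in \eqref{E:EL}. Since $r_k\ge1$ and $(q-1)r_k\ge1$, two applications of Jensen's inequality give $f^{p-1}\ge e^{-o(N)}(T^{k+1}f)^{(q-1)r_k}$. This is the claim for $k+1$.

Let $Y_0=y,Y_1,\dots$ be the Markov chain with transition operator $T$. The law of $Y_j$ is invariant under rotations fixing $y$, and $V_j=y\cdot Y_j$ evolves by
$$V_j=U_jV_{j-1}+\sqrt{(1-U_j^2)(1-V_{j-1}^2)}\;Z^{(j)},$$
with independent copies $U_j$ of $U$ and $Z^{(j)}$ of $Z_{N-1}$. In particular $V_j-t^{2j}\to0$ in probability.

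Fix a large $k$. For large $N$, with probability at least $1/2$, we have $|U_kV_{k-1}|\le2\tau^{2k}$ and the square root at step $k$ is at least $(1-\tau^4)/2$. So the density of $V_k$ on $[-\tau^{2k},\tau^{2k}]$ is at least $\frac12\rho_{N-1}(C\tau^{2k})$. Dividing by $\rho_N(0)$, we see that the kernel of $T^k$ is at least $ce^{-C\tau^{4k}N}$ on the band $|y\cdot y'|\le\tau^{2k}$. The complement of the band has exponentially small measure, so by \eqref{E:upper} the integral of $f$ over the band is at least $e^{-o(N)}$. Hence $T^kf\ge e^{-C\tau^{4k}N-o(N)}$ everywhere, with $C$ independent of $k$. Now \eqref{E:iterate} gives $f\ge e^{-C\tau^{2k}N-o(N)}$. Since $k$ is arbitrary, $f\ge e^{-o(N)}$.

\emph{Smoothness.} The operators $R$ and $R^*$ commute with the Casimir operator, which defines the Sobolev spaces $H^j$ on $S$ and on $\Xi$. So $R^*$ preserves $H^j$, and $R$ maps $H^j$ to $H^{j+1}$ by Lemma \ref{L:basic}(c). A function in $H^j$ that is bounded above and away from zero has all its real powers in $H^j$. Induction using \eqref{E:EL} puts $f$ in every $H^j$.
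\end{proof}

\subsection{Rigidity}
At $t=\tau$ the Gaussian inequality has the nonconstant extremizers $e^{a\cdot z}$. We show that a nonconstant extremizer on the sphere would have to resemble one of these, and that a term which disappears in the Gaussian limit then rules it out.

\begin{lemma}\label{L:rigid}
For large $N$ the function $f$ is constant.
\end{lemma}

\begin{proof}
Suppose not, and pass to a subsequence on which $\psi=\log f$ is nonconstant.

Choose $\xi=(x,E)$ with density $(Rf)^q/\Lambda^q$ relative to $\nu$. Given $\xi$, choose $y=tx+s\theta$ and $y'=tx+s\theta'$ independently, each with density $f/Rf(\xi)$ on the slice. In this proof $\E$ and $\norm\cdot$ denote expectation and $L^2$ norm for this law, and a bar denotes conditional expectation given $\xi$. Let $\Prob_0$ be the law obtained in the same way from the constant function $1$. Relative to $\Prob_0$, the triple $(\xi,\theta,\theta')$ has density
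\begin{equation}\label{E:w}
w^2=\Lambda^{-q}(Rf)^{q-2}f(y)f(y')=e^{o(N)},
\end{equation}
by Lemma \ref{L:flat}. By \eqref{E:EL}, $y$ has density $f^p$. Given $y$, the density of $\xi$ relative to its conditional law under $\Prob_0$ is proportional to $(Rf)^{q-1}$. Given $\xi$, the density of $\theta$ is $e^{o(N)}$, and so
\begin{equation}\label{E:spread}
\sup_\xi\,\sup_{|a|=1}\E[(\theta\cdot a)^2\mid\xi]=o(1).
\end{equation}

\emph{Step 1: the first and second variations.} Applying $\cl$ to $Rf$ and to \eqref{E:EL} gives
\begin{equation}\label{E:eigen}
\cl\log Rf=\overline{\cl\psi},\qquad\E\bigl[\,\overline{\cl\psi}\mid y\bigr]=\tau^2\cl\psi.
\end{equation}
For bounded $h=h(y)$ we have $R(f(1+\epsilon h))=(1+\epsilon\bar h)Rf$. By extremality,
$$(\E|1+\epsilon\bar h|^q)^{1/q}\le(\E|1+\epsilon h|^p)^{1/p}.$$
The terms of order $\epsilon^2$ give
\begin{equation}\label{E:Q}
Q(h):=\tau^2\Var h-\Var\bar h=\tau^2\norm h^2-\norm{\bar h}^2+(1-\tau^2)|\E h|^2\ge0.
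\end{equation}
For vector or bivector valued $h$ we sum over components. By \eqref{E:eigen}, $\E\cl\psi=0$ and $\norm{\overline{\cl\psi}}=\tau\norm{\cl\psi}$. Thus $\cl\psi=y\wedge\nabla\psi$ lies in the null space of the nonnegative form $Q$.

\emph{Step 2: the gradient of $\psi$ is nearly constant.} For a vector valued function $h(y)$,
$$\overline{y\wedge h}=t\,x\wedge\bar h+s\,\overline{\theta\wedge h}.$$
If $A$ is a unit bivector, then $\la A,\theta\wedge h\ra=A\theta\cdot h$, and $\E[|A\theta|^2\mid\xi]=o(1)$ uniformly, by \eqref{E:spread}. Hence $\norm{\overline{\theta\wedge h}}=o(1)\norm h$. Using \eqref{E:Q} to bound $\norm{\bar h}$, we get
\begin{equation}\label{E:wedge}
\norm{\overline{y\wedge h}}\le t\bigl(\norm h^2-(1-\tau^2)\Var h\bigr)^{1/2}+o(1)\norm h.
\end{equation}
For $h=\nabla\psi$ the left side equals $\tau\norm{\nabla\psi}>0$. Since $t\le\tau$, it follows that
$$t\to\tau,\qquad\Var\nabla\psi=o(\norm{\nabla\psi}^2).$$

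Choose $v\in\mbr^N$ minimizing $\norm{\nabla\psi-(v-(y\cdot v)y)}$. The competitor $\E\nabla\psi$ shows that the minimum is $o(\norm{\nabla\psi})$, so $v\ne0$. The residual is tangent to $S$, and it has mean zero by minimality. Write $v=N\alpha u$ with $\alpha>0$ and $|u|=1$. Then
$$\nabla\psi=N\alpha b,\qquad b=b_0+\beta,\qquad b_0=u-(y\cdot u)y,$$
where $\beta\perp y$, $\E\beta=0$ and $\delta:=\norm\beta=o(1)$. We write $b',b_0',\beta'$ for the values at $y'$.

Let $u_E$ be the orthogonal projection of $u$ on $E$. By concentration on the sphere, $m=o(N)$ and \eqref{E:w}, we can let $\eta\to0$ so slowly that the event
$$\cg=\bigl\{|u_E|,\ |\theta\cdot u|,\ |\theta'\cdot u|,\ |\theta\cdot\theta'|\le\eta\bigr\}$$
has probability at least $1-N^{-2}$. In particular $\norm{y\cdot u}=o(1)$ and $\norm{b-u}=o(1)$. Formula \eqref{E:parts}, applied to $f^p$ and to $(y\cdot u)f^p$, gives
$$(N-1)\E y=pN\alpha\,\E b,\qquad N\norm{y\cdot u}^2=1+pN\alpha\,\E[(y\cdot u)(b\cdot u)].$$
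Therefore
\begin{equation}\label{E:moments}
\E y=p\alpha(u+o(1)),\qquad\norm{y\cdot u}\le N^{-1/2}+C\alpha.
\end{equation}

All errors will be measured against the positive number
$$\Delta=(\tau^2-t^2+\alpha^2)^{1/2}.$$
Since $y\wedge b=y\wedge u+y\wedge\beta$ is in the null space of $Q$, we have $Q(y\wedge\beta)=Q(y\wedge u)$. In an orthonormal basis containing $u$, the nonzero components of $y\wedge u$ are, up to sign, the other coordinates of $y$. Using \eqref{E:Q} and $|\bar y|\ge t$, we find
$$Q(y\wedge u)\le Q(y)\le\tau^2-t^2+|\E y|^2\le C\Delta^2.$$
On the other hand, \eqref{E:wedge} gives $\norm{\overline{y\wedge\beta}}\le(\tau^2+o(1))\delta$, and so $Q(y\wedge\beta)\ge(\tau^2-\tau^4-o(1))\delta^2$. Hence
\begin{equation}\label{E:delta}
\delta\le C\Delta.
\end{equation}

\emph{Step 3: averages against $y\cdot u$.} Let $\iota(x,E,\theta,\theta')=(-x,E,-\theta,-\theta')$. Suppose that $F(\xi,\theta,\theta')$ is $\iota$-invariant, that $|F|\le C$, and that $F=\gamma+o(1)$ uniformly on $\cg$, where $\gamma$ is a number. We claim that
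\begin{equation}\label{E:average}
\E[(y\cdot u)F]=\gamma p\alpha+o(\alpha).
\end{equation}
We have no lower bound on $\alpha$, so this requires cancellation as well as concentration.

Put $X=(y\cdot u)(F-\gamma)$. Then $X\circ\iota=-X$, and $\norm X=o(\alpha+N^{-1/2})$ by \eqref{E:moments}. By \eqref{E:w} and \eqref{E:eigen}, $\norm{\cl\log w}\le CN\alpha$. Let $\tilde w$ be the average of $w$ over $SO(N)$. The spectral gap on $SO(N)$ gives
$$\int(w-\tilde w)^2\,d\Prob_0\le\frac1{N-1}\int|\cl w|^2\,d\Prob_0\le CN\alpha^2.$$
The map $\iota$ preserves $\Prob_0$. It also preserves each $SO(N)$-orbit: if $N$ is odd, compose $-I$ with the reflection in a vector of $E^\perp$ orthogonal to $\theta$ and $\theta'$. Thus $\tilde w\circ\iota=\tilde w$, and the Cauchy--Schwarz inequality gives
$$|\E X|=\frac12\Bigl|\int X\,(w+w\circ\iota)(w-w\circ\iota)\,d\Prob_0\Bigr|\le C\alpha\sqrt N\,\norm X.$$
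Also $|\E X|\le\norm X$. Since $\min(1,\alpha\sqrt N)(\alpha+N^{-1/2})\le2\alpha$, we get $\E X=o(\alpha)$. With \eqref{E:moments} this proves \eqref{E:average}.

Let $z=sx-t\theta$, so that $z$ is a unit vector orthogonal to $y$ and $x=ty+sz$. Let $\Pi'$ be the orthogonal projection on $E^\perp\cap(\theta')^\perp$. Consider
$$F_1=\la y'\wedge b',z\wedge b\ra,\qquad F_2=b\cdot\Pi'b',\qquad F_3=(y\cdot u)(\theta\cdot\Pi'b').$$
Replacing $b,b'$ by $b_0,b_0'$ changes each $F_i$ by at most $|\beta|+|\beta'|+|\beta||\beta'|$. It therefore changes $\E[(y\cdot u)F_i]$ by at most $2\delta\norm{y\cdot u}+\delta^2$, which is $o(\Delta)$ by \eqref{E:delta}. After the replacement the $F_i$ are bounded and $\iota$-invariant. On $\cg$ they equal $ts+o(1)$, $1+o(1)$ and $o(1)$ respectively; for the first, note that $y'\cdot z=ts(1-\theta\cdot\theta')$. Thus
\begin{equation}\label{E:three}
\E[(y\cdot u)F_i]=\gamma_ip\alpha+o(\Delta),\qquad(\gamma_1,\gamma_2,\gamma_3)=(ts,1,0).
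\end{equation}

\emph{Step 4: the contradiction.} Pair the second equation in \eqref{E:eigen} with $y\wedge u$. This gives $\tau^2\E[b\cdot u]=\E\la y\wedge b,\bar y\wedge u\ra$. Since $\bar y=tx+s\bar\theta$, it is the exact identity
\begin{multline}\label{E:identity}
(\tau^2-t^2)\E[b\cdot u]+t\,\E[(y\cdot u)(b\cdot x)]+s\,\E[(y\cdot u)(b\cdot\bar\theta)]\\
=s^2\,\E[(\theta\cdot\bar\theta)(b\cdot u)].
\end{multline}
The first term is $\tau^2-t^2+o(\Delta^2)$.

For the second term, fix $y$ and $a\perp y$. The function $z\cdot a$ is an eigenfunction, with eigenvalue $N-2$, of the Casimir operator of the rotations fixing $y$. Its gradient along these rotations is $z\wedge a$. Integrating by parts against the conditional density of $\xi$, we get
$$(N-2)\,\E[z\cdot a\mid y]=(q-1)\,\E[\la\cl\log Rf,z\wedge a\ra\mid y].$$
Take $a=b(y)$, and use $b\cdot x=s\,b\cdot z$ and $\cl\log Rf=N\alpha\,\E[y'\wedge b'\mid\xi]$. By \eqref{E:three} and $t^2(q-1)\to p-1$,
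$$t\,\E[(y\cdot u)(b\cdot x)]=\frac{ts(q-1)N\alpha}{N-2}\,\E[(y\cdot u)F_1]=s^2p(p-1)\alpha^2+o(\Delta^2).$$

For the other terms, \eqref{E:parts} on the sphere $S\cap E^\perp$ gives
$$\bar\theta=\frac{sN\alpha}{n-1}\,\E[\Pi'b'\mid\xi],\qquad\text{so that}\qquad\norm{\bar\theta}\le(s+o(1))\alpha.$$
Hence the third term of \eqref{E:identity} is
$$\frac{s^2N\alpha}{n-1}\,\E[(y\cdot u)F_2]=s^2p\alpha^2+o(\Delta^2).$$
Finally $b\cdot u=1-(y\cdot u)^2+\beta\cdot u$, and $\norm{\theta\cdot\bar\theta}=o(\alpha)$ by \eqref{E:spread}. So
\begin{align*}
\E[(\theta\cdot\bar\theta)(b\cdot u)]&=\norm{\bar\theta}^2-\frac{sN\alpha}{n-1}\,\E[(y\cdot u)F_3]+\E[(\theta\cdot\bar\theta)(\beta\cdot u)]\\
&\le s^2\alpha^2+o(\Delta^2).
\end{align*}
Substituting in \eqref{E:identity}, we arrive at
$$\tau^2-t^2+s^2(p^2-s^2)\alpha^2\le o(\Delta^2).$$
But $s^2(p^2-s^2)\ge(1-\tau^2)(p^2-1)>0$, so the left side is at least $c\Delta^2$. Since $\Delta>0$, this is impossible for large $N$.
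\end{proof}

\section{Limiting Results}\label{s:limits}

Below the threshold, Theorem \ref{T:main} yields a limit theorem for functions of all the variables: on most slices, the mean is close to the value of the harmonic extension at the center. In contrast with \cite{PS2}, this is a statement in norm over all slices at distance $t$, and not about one prescribed slice. The $L^2$ estimate for $m=1$ is in \cite{GL}.

\begin{theorem}\label{T:limit}
Let $1<p<q<\infty$ and $0\le t<\tau$. There are $c,C,\gamma>0$, depending only on $p,q,t$, such that for $1\le m\le cN$ and all $f\in L^p(\sigma)$,
$$\Bigl(\int_\Xi|Rf(x,E)-P_tf(x)|^q\,d\nu\Bigr)^{1/q}\le CN^{-\gamma}\norm f_p.$$
\end{theorem}

\begin{proof}
The squared $L^2(\nu)$ norm of the difference is
$$\sum_k\bigl(\lambda_k-2t^kG_k(t)+t^{2k}\bigr)\norm{f_k}_2^2.$$
If $h$ is bounded on $[-1,1]$ and $h''$ is bounded on $[-\frac12,\frac12]$, then $\E h(Z_d)=h(0)+O(1/d)$. Applied to \eqref{E:laplace}, this gives $G_k(u)=u^k+O(1/N)$ uniformly in $k$, for fixed $|u|<1$. Applied to $h(z)=G_k(t^2+s^2z)$, with Lemma \ref{L:basic}(a), it gives $\lambda_k=t^{2k}+O(1/N)$ for $m\le N/2$. So the difference has norm $O(N^{-1/2})$ from $L^2$ to $L^2$.

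Choose $(1/p_1,1/q_1)$ on the ray from $(1/2,1/2)$ through $(1/p,1/q)$, so slightly beyond that point that $1<p_1<q_1<\infty$ and $t^2<(p_1-1)/(q_1-1)$. By Theorems \ref{T:main} and \ref{T:beckner}, the difference has norm at most $2$ from $L^{p_1}$ to $L^{q_1}$ when $m\le c(p_1,q_1)N$. The Riesz--Thorin theorem completes the proof.
\end{proof}

Above the threshold the norm grows exponentially. To state the rate, put
$$D(a,b,u)=(1-a^2)(1-b^2)-(u-ab)^2.$$

\begin{theorem}\label{T:rate}
Fix $1<p<q<\infty$ and $0\le t<1$. If $N\to\infty$ and $m=o(N)$, then
$$\lim\frac1N\log\norm R_{p\to q}=\Phi:=\sup\frac12\log\frac{D(a,b,t)}{(1-t^2)(1-a^2)^{1/p}(1-b^2)^{1/q'}},$$
where the supremum is over $|a|,|b|<1$ with $D(a,b,t)>0$. Moreover $\Phi>0$ if and only if $t>\tau$.
\end{theorem}

\begin{proof}
For independent uniform points $x,y$ of $S$, the triple $(y_1,x_1,x\cdot y)$ has density
\begin{equation}\label{E:triple}
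\rho_N(0)^2\rho_{N-1}(0)\,D(a,b,u)_+^{(N-4)/2}.
\end{equation}
Test $M_t$ on the indicators of $\{|y_1-a|<1/N\}$ and $\{|x_1-b|<1/N\}$. This gives $\norm{M_t}_{p\to q}\ge e^{N\Phi-o(N)}$. By Jensen's inequality the norm of $R$ is at least as large.

For the upper bound, note that $0\le\Phi\le-\frac12\log(1-t^2)$. As a function of $(1/p,1/q')\in(0,1)^2$, $\Phi$ is convex and hence continuous. We have
\begin{equation}\label{E:Dbound}
D(a,b,u)\le(1-t^2)e^{2\Phi}(1-a^2)^{1/p}(1-b^2)^{1/q'}\qquad\text{for }u\ge t.
\end{equation}
Indeed, if $ab\le t$ then $D(a,b,u)\le D(a,b,t)$. If $ab>t$, use $D\le(1-a^2)(1-b^2)$, and note that $(1-a^2)^{1/p'}(1-b^2)^{1/q}$ increases when $(a,b)$ is scaled down until $ab=t$.

For Borel sets $A,B$,
$$\int_t^{t+1/N}\la M_u1_A,1_B\ra\,du\le\frac{C(t)}{\rho_N(t)}\,\Prob(y\in A,\ x\in B,\ x\cdot y\ge t).$$
By Theorem \ref{T:BT} we may replace $A,B$ on the right by caps about the first basis vector. On such a cap $A$ we have $(1-y_1^2)^{(N-1)/2}\le CN\sigma(A)$, and likewise on $B$. By \eqref{E:triple}, \eqref{E:Dbound} and Lemma \ref{L:basic}(b), for each fixed $0<\eta<1$,
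$$\la M_t1_A,1_B\ra\le e^{N\Phi+o(N)}\bigl(\sigma(A)^{1/p}\sigma(B)^{1/q'}\bigr)^{1-\eta},$$
uniformly in $A,B$. Use this estimate with slightly larger values of $1/p$ and $1/q'$ and with $\eta$ small. The sum over the dyadic level sets of $f\in L^p$ and $g\in L^{q'}$ then converges geometrically. By continuity of $\Phi$ we get $\norm{M_t}_{p\to q}\le e^{N\Phi+o(N)}$, for every pair of exponents. Apply this to $(p/\kappa,q/\kappa)$ in \eqref{E:reduce} and let $\kappa\downarrow1$. The upper bound for $R$ follows.

Near the origin, the quadratic part of the function defining $\Phi$ is
$$\frac12\Bigl(\frac{a^2}p+\frac{b^2}{q'}-\frac{a^2+b^2-2tab}{1-t^2}\Bigr).$$
It takes positive values when $t^2>(p-1)(q'-1)=\tau^2$, so then $\Phi>0$. For $t\le\tau$, Theorem \ref{T:main} gives $\Phi=0$.
\end{proof}

We close with an example showing that the restriction $m\le cN$ in Theorem \ref{T:main} is of the right order. Fix $N,m,t$, and let $A$ be a cap of small radius $\delta$ about a point $y^0$. If the slice $(x,E)$ meets $A$, then the projection of $y^0$ on $E$ is within $\delta$ of $tx$. This event has $\nu$-measure $O(\delta^m)$. By H\"older's inequality,
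$$\sigma(A)=\int R1_A\,d\nu\le O(\delta^{m/q'})\,\norm R_{p\to q}\,\sigma(A)^{1/p}.$$
Since $\sigma(A)$ is comparable to $\delta^{N-1}$, letting $\delta\to0$ shows that $R$ is unbounded from $L^p$ to $L^q$, for every $t$, as soon as
$$m>\frac{q'}{p'}\,(N-1).$$
Here $q'/p'<1$. Taking $m=1$ shows that a lower bound on the dimension, depending on $p$ and $q$, is also necessary.

\end{document}
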